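# Optimizing over Convex Bodies with Õ(n²/d²) Sections of Dimension d ≤ √n

Claude

*Autonomous unpublished manuscript*

## Abstract

Random-subspace Frank–Wolfe sees a feasible set in $\mathbb R^n$ only through $d$-dimensional affine sections. For every $d\le\sqrt n$, we determine up to polylogarithmic factors how many such sections convex optimization requires. In our model, sections are chosen adaptively and revealed exactly, and only their number is charged. For every convex body with $B(0,r)\subset C\subset B(0,1)$ and every 1-Lipschitz convex objective, a randomized algorithm finds a feasible $\varepsilon$-optimal point from $(n^2/d^2+n)\operatorname{polylog}(n/(r\varepsilon))$ sections. It needs neither smoothness nor strong convexity. The standard cutting-plane approach uses about $n^2/d$ sections. Conversely, linear minimization over polynomially conditioned ellipsoids, to inverse-polynomial accuracy, requires $\Omega(n^2/(d^2\log n))$ sections. The upper bound comes from a cutting-plane method that makes about $d$ successive cuts before it computes any of their normals.

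## 1 Introduction

We study the problem
$$
\min_{x\in C}f(x),\qquad C\subset\mathbb R^n, \tag{1}
$$
where $f$ is convex and the convex body $C$ can be examined only on affine subspaces of dimension $d\ll n$. Section 2 gives the precise model.

**Section oracles and their cost.** Poirion, Pokutta and Takeda [18] introduced random-subspace Frank–Wolfe (RSFW), which calls a linear minimization oracle (LMO) on a random section of $C$ in place of $C$ itself. For an ellipsoid, forming a section means compressing its matrix to size $d\times d$, after which all work on the section is low-dimensional. This raises a basic question: *how many sections does it take to replace full access to $C$?* The analysis in [18] covers smooth, strongly convex sets, with polynomial dependence on their curvature ratio. That paper also shows RSFW stalling numerically on a simplex.

**A quadratic law.** An ellipsoid can be read off from $O(n^2/d^2)$ sections, one matrix block at a time. A general convex body has no finite description to read. We prove that for $d\le\sqrt n$ essentially the same number of sections still suffices to optimize over it. Conditioning and accuracy enter only through logarithms.

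**Relation to prior work.** A gradient costs $O(n/d)$ sections, so Vaidya's method [20] solves (1) with $\widetilde O(n^2/d)$ sections. This is the best earlier high-accuracy bound for general bodies that we know of. For queries at single points, $\widetilde O(n^2)$ queries suffice [15], and recent lower bounds show that this is nearly optimal [8, 12, 21, 22]. Those results leave open whether the gain from dimension $d$ is linear or quadratic. Appendix A credits the techniques we use.

**Geometric challenge and insight.** One section gives the derivatives at $d/2$ points along $d/2$ directions. Hence $d$ gradients cost about as much as one, if their base points are known in advance. A cutting-plane method, however, chooses each point using the previous gradient. We keep this sequential choice but base it on sketches of size $\widetilde O(d)$. Two difficulties result.

First, a sketch locates the next center only up to an error of length about $\sqrt n$ in the local norm. A cut through such a point can be useless. We therefore take gradients at an average of that point and a Gaussian vector that masks the error. The gradient is then almost independent of the error, and so almost orthogonal to it. Whenever this produces no cut, the Gaussian may be enlarged, which can happen only $\widetilde O(n)$ times.

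Second, near a corner the current polytope extends much farther in some directions than its inscribed ellipsoid suggests. A Gaussian model of the polytope can then overstate progress. We correct the model by adding one exponential-tailed direction per cut, and we show that this is enough.

**Contributions.**

(1) **Upper bound for all convex bodies.** For Lipschitz convex objectives and bodies with known inner and outer balls, $\widetilde O(n^2/d^2+n)$ exact, adaptively chosen sections suffice (Theorem 1). In particular, $\widetilde O(n)$ sections of dimension $\sqrt n$ suffice. Up to logarithms, this is the number of calls that cutting-plane methods make to a full separation oracle.

(2) **Optimality for $d\le\sqrt n$.** At polynomial conditioning and inverse-polynomial accuracy, ellipsoids require $\Omega(n^2/(d^2\log n))$ sections (Theorem 2). In this regime, polytopes, spectrahedra and other nonsmooth bodies are therefore no harder than the worst ellipsoids, up to logarithms. This lower bound is a short variant of a known result for quadratics [8]. The main contribution is the upper bound.

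**Notation.** Norms are Euclidean, $B(x,r)$ is a closed ball, $\|\cdot\|_C$ is the gauge of $C$, and $f^*$ is the optimal value of (1). The pseudoinverse of $M$ is $M^+$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(2n/(r\varepsilon))$.

## 2 Problem setup and algorithm

**Assumption 1 (Feasible set).** $C$ is compact and convex, and $B(0,r)\subset C\subset B(0,1)$ for a known $r>0$.

**Assumption 2 (Objective).** $f:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz.

A *section query* names an affine subspace $E$ of dimension at most $d$ and returns $C\cap E$ and $f|_E$. Knowing $C\cap E$ is equivalent to knowing its LMO for every linear objective. Computation between queries is exact and free.

**The level problem.** Appendix E reduces (1) to the following task. Let $\varphi$ be convex and 1-Lipschitz, and suppose its restriction to a $d$-dimensional linear subspace costs one query. For $\delta\in(0,1]$:
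$$
\text{given that }\varphi(x^*)\le-\delta\text{ for some }\|x^*\|\le1,\quad\text{find }\mu\text{ with }\varphi(\mu)\le\delta. \tag{2}
$$
Write $\ell_y(x)=\varphi(y)+\langle\nabla\varphi(y),x-y\rangle$. The *cut at $y$* is the inequality $\ell_y(x)\le0$. It holds on $B^*:=B(x^*,\delta)$. We differentiate only at random points that have a density, so all gradients exist almost surely.

By querying spans of points and directions, all products $\langle\nabla\varphi(y_i),u_j\rangle$ with $i\le p$ and $j\le p'$ can be measured with
$$
\big\lceil p/\lfloor d/2\rfloor\big\rceil\cdot\big\lceil p'/\lfloor d/2\rfloor\big\rceil\ \text{ sections.} \tag{3}
$$

**Parameters.** Let $L=\lceil c_0\log(2n/\delta)\rceil$, where $c_0$ is a sufficiently large absolute constant. Each of the finitely many polynomials in $n,L,1/\delta$ that occur below is then at most $e^{L/2}$. Set
$$
k=dL,\quad m=kL^3,\quad h=L^3,\quad s=q=L^4,\quad \tau=L^{-10},\quad J=nL^{13}.
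$$
We assume $d\ge4L^4$ until the proof of Theorem 1, which also treats smaller $d$. The algorithm maintains three objects: a polytope, a model and a cloud.

**The polytope.** Let $K=\{x:\langle a_i,x\rangle\le\beta_i,\ i\le\nu(K)\}$ be bounded and contain $B^*$. Following [20], put
$$
H(x)=\sum_i\frac{a_ia_i^\top}{(\beta_i-\langle a_i,x\rangle)^2},\qquad V(K)=\min_{x\in\operatorname{int}K}\tfrac12\log\det H(x),\qquad \Psi(K)=V(K)-9\tau\nu(K).
$$
The function minimized here is convex, and its minimizer is the *center* of $K$. In *normalized coordinates* the center is $0$, $H(0)=I$ and $\beta_i=1$. With the leverages $\sigma_i:=\|a_i\|^2$, normalization and optimality of the center give
$$
\sum_ia_ia_i^\top=I,\qquad\sum_i\sigma_ia_i=0. \tag{4}
$$
Call $K$ *reduced* if every $\sigma_i\ge\tau$ and the unit ball of the normalized coordinates lies in the original cube $[-2,2]^n$. Lemma 3 makes $K$ reduced, without queries and without decreasing $\Psi$.

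Cuts are added to $K$ in *blocks* of $k$. During a block, all points, gradients and norms refer to *block coordinates*, in which $K=\{x:s\langle a_i,x\rangle\le1\}$. Let $N$ be the matrix whose rows are the cut normals found so far in the block. Let $\Pi$ be the orthogonal projector onto $\ker N$. Both are unknown until the block ends, but products $Nu$ can be measured by (3).

**The model.** Each block draws $R\in\mathbb R^{n\times m}$ with independent $\mathcal N(0,1/m)$ entries. It maintains a set $S$ of *active* indices and a polyhedron $P=\{x:Nx\le\theta\}$. With $R$ fixed, define the random vector
$$
Z=Rg+\sum_{i\in S}\zeta_ia_i,
$$
where $g\sim\mathcal N(0,I_m)$, each $\zeta_i$ has density $\frac h2e^{-h|\zeta|}$, and all are independent. The algorithm measures $NR$ and $Na_i$ for $i\in S$, so it knows the law of $(g,\zeta)$ given $Z\in P$. Let $(\bar g,\bar\zeta)$ be the mean of this law, and set
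$$
v=\sum_{i\in S}\bar\zeta_ia_i+(I-\Pi)R\bar g,\qquad w=-N^\top\big((NR)^+\big)^\top\bar g. \tag{5}
$$
Neither vector is computed. The next cut will pass near $v$, and $w$ selects the next active index.

**The cloud.** This is the Gaussian vector
$$
Y\sim\mathcal N\big(\mu,\ W^{-2}(\Sigma+\alpha\Pi)\big),
$$
where $\mu,\Sigma,W,\alpha$ are known. We keep its *error probability* $\pi:=\mathbb P(\varphi(Y)>20\sqrt n/W)$ below $1/2$ while $W$ grows.

> **Algorithm 1 (Cutting planes with deferred normals).**
> Start with $K=[-2,2]^n$, $\mu=0$, $\Sigma=I$, $W=1$ and $\alpha=0$. Repeat the following block, and output $\mu$ as soon as $W\ge20\sqrt n/\delta$.
>
> 1. Reduce $K$, pass to block coordinates, and draw $R$. Let $S$ and $N$ be empty.
> 2. For $t=0,\dots,k-1$:
>    - **Activate.** Draw a standard Gaussian $G\in\mathbb R^{n\times m}$ and measure $NG$, which determines $G^\top w$. Add to $S$ the inactive index, if any, that maximizes $|\langle G^\top a_i,G^\top w\rangle|$.
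>    - **Cut.** Run Algorithm 2 with the updated $v$ until it returns a point $y$. Append $b=\nabla\varphi(y)$ to $N$. The new entry of $\theta$ is the mean plus one tenth of the standard deviation of $\langle b,Z\rangle$, conditional on $Z$ lying in the previous $P$.
> 3. Compute the $k$ gradients in full, and add the true cuts $\ell_y\le0$ to $K$. Set $\Sigma\leftarrow\Sigma+\alpha\Pi$ and $\alpha\leftarrow0$.

Fix a set $\mathcal Z\subset\mathbb S^{q-1}$ of $J$ points with $|\langle z,z'\rangle|\le1/(2L)$ for $z\ne z'$. Normalized random sign vectors provide one, by Hoeffding's inequality.

> **Algorithm 2 (Trial at $v$).**
>
> 1. Choose $\omega>0$ with $\det\big(\Sigma+(\alpha+\omega^2/L^2)I\big)=e\det(\Sigma+\alpha I)$. Draw $X\sim\mathcal N(v,L^{-2}\Pi)$.
> 2. Let $\xi\sim\mathcal N(0,L^{-2}\Pi)$ be independent of $Y$. Call a pair $(Y,\xi)$ *violating* if
> $$\ell_y(X+\xi)>0,\qquad\text{where }y=\frac{WY+\omega(X+\xi)}{W+\omega}.$$
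> 3. Repeat $4L$ times: draw $q$ independent copies $(Y_i,\xi_i)$ of $(Y-\mu,\xi)$, and test the $J$ pairs $\big(\mu+\sum_iz_iY_i,\ \sum_iz_i\xi_i\big)$, $z\in\mathcal Z$. If one is violating, return its $y$.
> 4. If none was violating, *accept*: set $\mu\leftarrow\frac{W\mu+\omega X}{W+\omega}$, $W\leftarrow W+\omega$ and $\alpha\leftarrow\alpha+\omega^2/L^2$.

The $J$ tests of one repetition lie in a subspace of dimension at most $2q+2\le d$, so together they cost one section. Lemma 4 shows how to draw the Gaussian vectors without knowing $v$ or $\Pi$.

## 3 Progress without full normals

This section states the two estimates behind the upper bound. Both assume (2), and all probabilities are conditional on the past. Call $v$ *admissible* if $v=v_0+v_1$, where $v_0$ and $Nv_1$ are known, $\Pi v_1=0$, and $\|v_1\|\le4\sqrt k$.

**Proposition 1 (A trial cuts near its center or is safe to accept).** A trial at an admissible $v$ uses $O(L^{10})$ sections. With probability $1-O(L^5)e^{-L}$, its sampling succeeds and both of the following hold.

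(i) If it returns a point with cut $\langle b,x\rangle\le\beta$, then $b\neq0$ and $\beta<\langle b,v\rangle+\|\Pi b\|/100$.

(ii) If it accepts, then $\pi$ increases by at most $1/J$.

**Proposition 2 (Progress of a block).** Consider a block that starts from a reduced $K\supset B^*$. Outside an event of probability $O(k)e^{-L}$, the following hold. Every $v$ passed to a trial is admissible. If the block is completed and its trials satisfy Proposition 1(i), then the new polytope $K'$ satisfies
$$
V(K')-V(K)>10\tau k.
$$

Thus $k$ cuts chosen from sketches make progress proportional to $k$, up to logarithms, while their normals together cost only $\widetilde O(n/d)$ sections.

## 4 Complexity guarantees

### 4.1 Upper bound for arbitrary convex bodies

**Proposition 3 (Level problem).** If $4L^4\le d\le n$, then with probability at least $1-e^{-L/2}$ Algorithm 1 solves (2) within $O(n^2L^{11}/d^2+nL^{22})$ sections.

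**Theorem 1 (Section complexity of convex optimization).** Under Assumptions 1–2, let $1\le d\le n$ and $\varepsilon\in(0,1)$. There is a randomized algorithm that makes at most
$$
O\!\left(\Big(\frac{n^2}{d^2}+n\Big)\log^{O(1)}\frac{2n}{r\varepsilon}\right)
$$
section queries and returns $x\in C$ such that $f(x)\le f^*+\varepsilon$ with probability at least $2/3$.

For linear $f$, the theorem builds an approximate full-space LMO out of sections.

### 4.2 Matching lower bound on ellipsoids

**Theorem 2 (Ellipsoids).** Let $n$ be sufficiently large, $r=n^{-4}/2$ and $\varepsilon=1/(2n)$. Suppose a randomized algorithm makes at most $T$ section queries. Suppose also that, for every ellipsoid satisfying Assumption 1 and every given linear objective of norm one, it returns a feasible $\varepsilon$-optimal point with probability at least $2/3$. Then
$$
T+1\ge c\,\frac{n^2}{d^2\log n}
$$
for an absolute constant $c>0$.

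**Corollary 1.** Let $d\le\sqrt n$, $r\le n^{-4}/2$ and $\varepsilon\le1/(2n)$, with $1/r$ and $1/\varepsilon$ polynomial in $n$. The randomized section complexity of (1) under Assumptions 1–2 is $\widetilde\Theta(n^2/d^2)$.

## 5 Conclusion and limitations

Up to $d=\sqrt n$, the worst-case number of sections falls quadratically with their dimension. In the regime of Corollary 1, corners and flat faces cost only logarithmic factors relative to ellipsoids. They obstruct RSFW, but they do not obstruct section oracles in general.

**Limitations.** We count sections, and not arithmetic or individual LMO calls on a section. The algorithm uses exact centers and conditional means, its sections are not Haar distributed, and its logarithmic factors are large. We make no claim of practical speed, and on well-conditioned instances the bounds of [18] can be smaller. For $d>\sqrt n$, our bounds leave a gap between $n^2/d^2$ and $n$.

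---

**Appendix roadmap.** Appendix A gives further credits. Appendix B contains probabilistic tools and the volumetric estimates. Appendices C and D prove Propositions 1 and 2. Appendix E completes the upper bound, and Appendix F proves the lower bound.

## A Additional related work

**Cutting planes.** The volumetric barrier and deletion by leverage are due to Vaidya [20]. Cutting near a centroid follows [2]. Multiple-cut methods such as [11] add several explicit cuts returned at one point. Here the cuts are selected one after another, before their normals are known. Taking a gradient at a convex combination of the incumbent and a trial point comes from accelerated level methods [14].

**Smoothing and sampling.** Gaussian smoothing is standard in parallel optimization [4, 9]. The cloud resembles the weighted sums of independent samples in [3]. The principle that little information implies little selection bias is familiar from adaptive data analysis [19]. Klartag and Regev [13] used hypercontractivity to show that random subspaces detect small sets, and our search for violating pairs uses the same mechanism. Lemma 6 combines a cup-game argument, as in [7], with the Rademacher–Menshov dyadic decomposition.

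**Sections and lower bounds.** Random feasible sections also appear in global optimization [5]. Dorn et al. [8] prove that minimizing convex quadratics to inverse-polynomial accuracy takes $\Omega(n^2)$ exact values, with no logarithmic loss. Their proof conditions a random matrix on an affine slice, as does Appendix F. We include a direct argument to keep the ellipsoid statement self-contained.

## B Technical preliminaries

### B.1 Probabilistic tools

**(F1)** Marginals of log-concave functions are log-concave. A real log-concave variable $U$ with standard deviation $\varsigma>0$ has density at most $1/\varsigma$, and it lies on each side of its mean with probability at least $1/e$ [16, Section 5]. Hence $1/e\le\mathbb P(U\le\mathbb EU+\varsigma/10)\le3/4$.

**(F2)** For $j\le m$, the singular values of a standard Gaussian $j\times m$ matrix lie within $\sqrt j+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ [6].

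**(F3)** If $U,U'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, then $\mathbb P(U\in E,\ U'\in E)\le\mathbb P(U\in E)^{2/(1+|\rho|)}$ for measurable $E$. This is two-function hypercontractivity [17, Chapter 11].

**(F4)** Decreasing the covariance of a centered Gaussian does not decrease the probability of a symmetric convex set [1].

**(F5)** For a nondegenerate Gaussian $Y$ and a convex set $E$, the function $u\mapsto\Phi^{-1}(\mathbb P(Y+u\in E))$ is concave, where $\Phi$ is the standard normal distribution function. This is Ehrhard's inequality [10] applied to translates.

**Lemma 1 (Removing noise).** Let $E$ be convex, $Y$ a nondegenerate Gaussian, and $\xi$ an independent centered Gaussian. If $\mathbb P(Y+\xi\in E)>1/2$, then $\mathbb P(Y\in E)\ge\mathbb P(Y+\xi\in E)$.

*Proof.* We may assume $E\ne\mathbb R^n$. The function in (F5) is then finite, so it has an affine majorant $\lambda+\langle b,u\rangle$ that is exact at $0$. Therefore
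$$
\tfrac12<\mathbb P(Y+\xi\in E)\le\mathbb E\,\Phi(\lambda+\langle b,\xi\rangle)=\Phi\Big(\lambda\big/\sqrt{1+\operatorname{Var}\langle b,\xi\rangle}\Big).
$$
Thus $\lambda>0$, and the right side is at most $\Phi(\lambda)=\mathbb P(Y\in E)$. ∎

### B.2 Volumetric estimates

We work in the normalized coordinates of $K$. By the Cauchy–Binet formula, the map $(\rho_i)\mapsto\log\det\sum_ie^{\rho_i}a_ia_i^\top$ is convex. Its gradient at $0$ is $(\sigma_i)$. For $x\in\operatorname{int}K$ and $t_i=\langle a_i,x\rangle$, (4) gives $\sum_i\sigma_it_i=0$, and hence
$$
\tfrac12\log\det H(x)\ge\sum_i\sigma_i\big(-\log(1-t_i)-t_i\big)\ge\tfrac14\sum_i\sigma_i\min\{t_i^2,|t_i|\}. \tag{6}
$$

**Lemma 2 (Consequences of a small gain).** Suppose all $\sigma_i\ge\tau$. Let $K'\supset B^*$ be obtained from $K$ by adding inequalities. Let $\hat x$ be its center, $\Delta=V(K')-V(K)$ and $t_i=\langle a_i,\hat x\rangle$. Write the matrix $H$ of $K'$ at $\hat x$ as $\hat H=H_0+H_1$, the contributions of the old and new inequalities. Then
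$$
\Gamma:=\sum_i\min\{t_i^2,|t_i|\}\le\frac{4\Delta}\tau,\qquad\log\det(I+\Theta H_1)\le16\,\Theta\Delta\quad\text{for all }\Theta\ge1.
$$

*Proof.* We have $2\Delta=\log\det\hat H\ge\log\det H_0$. So (6) gives the first claim, and also $\log\det H_0\ge0$. Concavity of $\log\det$ then yields
$$
\operatorname{tr}(\hat H^{-1}H_1)\le\log\det\hat H-\log\det H_0\le2\Delta.
$$
Let $u_j$ be orthonormal eigenvectors of $\hat H$, with eigenvalues $\lambda_j^{-2}$ and $\lambda_j>0$. Jensen's inequality with weights $\langle a_i,u_j\rangle^2$ gives
$$
\lambda_j\le\Big(\sum_i\frac{\langle a_i,u_j\rangle^2}{(1-t_i)^2}\Big)^{-1/2}\le\sum_i\langle a_i,u_j\rangle^2(1-t_i).
$$
Summing over $j$ gives $\sum_j\lambda_j\le\sum_i\sigma_i(1-t_i)=n$. Hence $\Delta=-\sum_j\log\lambda_j\ge\sum_j(\lambda_j-1-\log\lambda_j)$.

Let $M$ be $\hat H$ with every eigenvalue that is at most $4$ replaced by $1$. Then $M\succeq I$ and $M\succeq\hat H/4$. Since $-2\log\lambda\le8(\lambda-1-\log\lambda)$ for $\lambda\le1/2$, we have $\log\det M\le8\Delta$. Finally,
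$$
\log\det(I+\Theta H_1)\le\log\det(M+\Theta H_1)\le\log\det M+\Theta\operatorname{tr}(M^{-1}H_1)\le8\Delta+8\Theta\Delta.\qquad∎
$$

**Lemma 3 (Reduction).** Every bounded polytope $K\supset B^*$ has $\Psi(K)\le nL$. It can be replaced, without queries, by a reduced polytope that contains $B^*$ and has no smaller $\Psi$.

*Proof.* Evaluating $H$ at $x^*$ in the original coordinates gives $V(K)\le\frac n2\log(\nu/\delta^2)$. Maximizing over $\nu$ shows $\Psi(K)\le\frac n2\log\frac{n}{\tau\delta^2}\le nL$.

*Deletion.* Suppose the smallest leverage $\sigma$ is below $\tau$, and delete its inequality. Consider a point $x$ with $T:=\max_i|t_i|\le1/2$, where the maximum is attained at $j$. The sum $\sum_i\sigma_it_i^2$ is at least $\sigma_jT^2$. It is also at least $\sigma\|x\|^2\ge\sigma T^2/\sigma_j$. So it is at least $\sqrt\sigma\,T^2$.

Since $H(x)\succeq\frac49I$, the deletion multiplies $\det H(x)$ by at least $1-9\sigma$. By (6), the new barrier at $x$ is at least $\sqrt\sigma\,T^2/4-9\sigma$. This is positive when $T=1/2$, whereas the new barrier is negative at $0$. By convexity, its minimum is attained where $T<1/2$, and it is at least $-9\sigma$. Thus $\Psi$ does not decrease. At the minimizer, a strictly positive combination of the remaining normals vanishes. They span $\mathbb R^n$, so the polytope remains bounded.

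*Addition.* Suppose all $\sigma_i\ge\tau$ but the unit ball leaves the cube. Then some cube inequality reads $\langle b,x\rangle\le\beta$ with $\|b\|=1$ and $\beta<1$. Add it. If $\Delta\le10\tau$, then $\Gamma\le40$. Splitting $\hat x=\sum_it_ia_i$ according to whether $|t_i|\le1$ gives $\|\hat x\|\le\sqrt\Gamma+\Gamma\le47$. The new slack is then at most $48$, so Lemma 2 gives $\log(1+48^{-2})\le160\tau$, which is false. Hence $\Psi$ increases by at least $\tau$.

Apply these operations until neither is available. There are finitely many additions because $\Psi\le nL$, and therefore finitely many deletions. ∎

## C Analysis of a trial

**Lemma 4 (Exact sampling from a sketch).** For admissible $v$, there is a procedure that uses $O(L^5)$ sections and succeeds with probability at least $1-e^{-L}$. Conditional on success, its output has law $\mathcal N(v,L^{-2}\Pi)$.

*Proof.* Draw a standard Gaussian $G\in\mathbb R^{n\times m}$ and measure $NG$. By (3) this costs $O(L^5)$ sections. The equation $NG\eta=Nv_1$ is equivalent to $(I-\Pi)G\eta=v_1$. By (F2), with probability at least $1-e^{-L}$ its shortest solution has norm at most $2\|v_1\|/\sqrt m\le8L^{-3/2}\le1/L$. Add a vector of $\ker(NG)$ to make $\|\eta\|=1/L$, and output
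$$
v_0+G\eta=v+\Pi G\eta.
$$
Both success and $\eta$ depend on $G$ only through $NG$, which is independent of $\Pi G$. This gives the stated law. ∎

**Proof idea for Proposition 1.** The weight $\omega$ is chosen so that $y$ carries only a bounded amount of information about $X+\xi$. This gives (i). The $J$ tested pairs are nearly pairwise independent, so one section detects an event of probability $1/J$. This gives (ii).

*Proof of Proposition 1.* Lemma 4 supplies $X$. Applied with $v=0$ and rescaled, it also supplies each $\xi_i$ and the $\alpha\Pi$ component of each $Y_i$. There are $O(Lq)=O(L^5)$ such draws, which gives the cost. We condition on their success. Each tested pair then has the law of $(Y,\xi)$ and is independent of $X$.

(i) Fix one tested pair and put $\tilde X=X+\xi\sim\mathcal N(v,2L^{-2}\Pi)$. The vectors $\tilde X$ and $y$ are jointly Gaussian. Let $\rho_i$ be their canonical correlations. The density of their joint law with respect to the product of the marginals has, under that product, second moment
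$$
\prod_i\frac1{1-\rho_i^2}=\frac{\det\operatorname{Cov}(y)}{\det\operatorname{Cov}(y\mid\tilde X)}=\frac{\det(\Sigma+(\alpha+2\kappa)\Pi)}{\det(\Sigma+\alpha\Pi)},\qquad\kappa:=\frac{\omega^2}{L^2}.
$$
The last ratio equals $\prod_i\big(1+2\kappa\lambda_i/(1+\alpha\lambda_i)\big)$, where $\lambda_i$ are the eigenvalues of $\Pi\Sigma^{-1}\Pi$. In decreasing order, these are bounded by the corresponding eigenvalues of $\Sigma^{-1}$. By the choice of $\omega$ and the inequality $1+2x\le(1+x)^2$, the ratio is at most $e^2$.

Let $b=\nabla\varphi(y)$. Under the product law, the event $\langle b,\tilde X-v\rangle>\|\Pi b\|/100$ has probability at most $\exp(-L^2/40000)$. By Cauchy–Schwarz, its true probability is at most $e\cdot\exp(-L^2/80000)$. So with probability at least $1-e^{-L}$, it occurs for none of the $4LJ$ pairs. A violating pair then satisfies
$$
\beta<\langle b,\tilde X\rangle\le\langle b,v\rangle+\|\Pi b\|/100.
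$$
Also $b\ne0$, since $\ell_y(\tilde X)>0>\ell_y(x^*)$.

(ii) Condition on $X$, and let $p$ be the probability that $(Y,\xi)$ is violating. Suppose $p>1/J\ge e^{-L}$. By (F3), two distinct pairs of one repetition are both violating with probability at most $p^{2-1/L}\le ep^2$. By the second-moment method, a repetition finds a violating pair with probability at least
$$
\frac{(Jp)^2}{Jp+eJ^2p^2}\ge\frac14.
$$
The trial therefore accepts with $p>1/J$ with probability at most $(3/4)^{4L}\le e^{-L}$.

After acceptance, the new cloud has the law of $y$ given $X$. For a pair that is not violating,
$$
(W+\omega)\varphi(y)=W\ell_y(Y)+\omega\,\ell_y(X+\xi)\le W\varphi(Y).
$$
Hence $\pi$ increases by at most $p$. ∎

## D Analysis of a block

**Proof idea.** Each cut removes a constant fraction of the model's probability. Activating an index restores little of it, as long as $\langle a_i,w\rangle$ is small, and greedy activation keeps these products small. After $k$ steps the remaining probability is $e^{-\Omega(k)}$. If $V$ had gained little, a neighborhood of the new center would carry more probability than that.

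Throughout, $Q(u):=-\log\mathbb P(Z+u\in P)$. This function is convex by (F1).

### D.1 The model and its good event

We will show that, with high probability, at all times in the block
$$
\tfrac12\|b\|\le\|R^\top b\|\le2\|b\|\qquad\text{for all }b\text{ in the row space of }N. \tag{7}
$$

**Lemma 5 (Quadratic bounds).** If (7) holds, then $\|\bar g\|^2\le2Q(0)$, $\|w\|\le2\|\bar g\|$, and
$$
Q(0)+\langle w,u\rangle\le Q(u)\le Q(0)+\langle w,u\rangle+2\|u\|^2\qquad\text{for all }u. \tag{8}
$$

*Proof.* For $\gamma\in\mathbb R^m$, a Gaussian change of variables and Jensen's inequality give
$$
\mathbb P(Z+R\gamma\in P)=\mathbb E\big[\mathbf 1_{Z\in P}\,e^{\langle\gamma,g\rangle-\|\gamma\|^2/2}\big]\ge e^{-Q(0)+\langle\gamma,\bar g\rangle-\|\gamma\|^2/2}.
$$
Taking $\gamma=\bar g$ proves the first claim. Next take $\gamma=(NR)^+Nu$. By (7), $NR\gamma=Nu$ and $\|\gamma\|\le2\|u\|$. By (5), $\langle\gamma,\bar g\rangle=-\langle w,u\rangle$. This proves the bound on $w$ and the upper bound in (8). The upper bound forces every subgradient of $Q$ at $0$ to equal $w$, which gives the lower bound. ∎

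While (7) holds, an activation raises $Q(0)$ by at most $2\mathbb E\zeta_i^2=4/h^2\le0.1$, by Jensen's inequality and (8). By (F1), a cut raises $Q(0)$ by an amount in $[\log(4/3),1]$. Therefore $Q(0)\le2k$, and
$$
\|\bar g\|\le2\sqrt k,\qquad\|w\|\le4\sqrt k,\qquad\|(I-\Pi)R\bar g\|\le4\sqrt k. \tag{9}
$$
Since $NR\bar g$ is known, $v$ is admissible. We now exclude three events of total probability $O(k)e^{-L}$.

**(a) The embedding.** The algorithm's decisions depend on $R$ only through $NR$. Condition on the history, including the true matrices $N$ and $NR$ but not $\Pi R$. By induction over the cuts, $\Pi R$ is distributed as $\Pi$ times an independent copy of $R$.

Suppose a new normal $b$ has $\Pi b\ne0$, and put $u_b=\Pi b/\|\Pi b\|$. Then $R^\top u_b\sim\mathcal N(0,I/m)$, independently of the history. These vectors are therefore independent, and we pad them with further copies to a list of $k$. The vectors $u_b$ form an orthonormal basis of the row space of $N$. So (F2) gives (7) throughout the block, with probability at least $1-e^{-L}$.

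**(b) Validity of the thresholds.** Let $b$ be a new normal, and let $N,\Pi,P,\bar g$ refer to the moment before it is appended. Then
$$
\mathbb E[\langle b,Z\rangle\mid Z\in P]=\langle b,v\rangle+\langle R^\top\Pi b,\bar g\rangle.
$$
By (a) and (9), the last term is a centered Gaussian with variance at most $4\|\Pi b\|^2/L^3$. Its absolute value is at most $\|\Pi b\|/100$, except with probability $e^{-L}$.

The component of $g$ in $\ker(NR)$ is independent of the rest of $(g,\zeta)$ and does not affect the event $Z\in P$. The conditional standard deviation of $\langle b,Z\rangle$ is therefore at least
$$
\min_\lambda\|R^\top(b-N^\top\lambda)\|\ge\|\Pi b\|/2,
$$
by (7) for the enlarged matrix. Under Proposition 1(i), the new entry of $\theta$ thus exceeds the true offset $\beta$. Consequently,
$$
\text{every point that satisfies the true cuts of the block lies in }P. \tag{10}
$$

**(c) The activation scores.** The number $\langle G^\top a_i,G^\top w\rangle/m$ is an average of $m$ independent subexponential variables with mean $\langle a_i,w\rangle$ and scale $O(\sqrt k)$. By Bernstein's inequality, its error exceeds $1/2$ with probability at most $2e^{-cL^3}$. There are at most $n/\tau$ indices. So, except with probability $e^{-L}$ per step, the activated index has $|\langle a_i,w\rangle|$ within $1$ of the maximum over inactive indices.

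### D.2 Greedy activation

**Lemma 6 (Greedy removal).** Let $p(0)=0,p(1),\dots,p(T)$ be vectors, with $T\le k$ and $\|p(t')-p(t)\|^2\le10(t'-t)$ for $t<t'$. At each time $t<T$, if any indices remain, remove one whose $|p_i(t)|$ is within $1$ of the largest remaining value. Then every index remaining at time $T$ satisfies $|p_i(T)|\le20\Lambda^2$, where $\Lambda=1+\log_2k$.

*Proof.* Suppose that at time $t$ there are $j$ remaining indices with $|p_i(t)|\ge x$. If $t\le4j$, then $\|p(t)\|^2\le40j$, so $x\le7$.

Otherwise put $t_0=t-4j$. At any time in $[t_0,t)$, one of these $j$ coordinates differs from its value at time $t$ by at most $\sqrt{40}<7$. So each of the $4j$ indices removed in this window had absolute value at least $x-8$ when it was removed.

Every initial segment of the window is a union of dyadic intervals, with at most one from each of at most $\Lambda$ levels. On each level, the squared norms of the increments sum to at most $40j$. By Cauchy–Schwarz,
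$$
\sum_i\max_{t_0\le t'\le t}|p_i(t')-p_i(t_0)|^2\le40j\Lambda^2.
$$
Fewer than $2j$ coordinates therefore move by $5\Lambda$ or more. It follows that at time $t_0$ there are $2j$ remaining indices with $|p_i(t_0)|\ge x-8-5\Lambda$.

Start from $t=T$ and $j=1$. The first case is reached after at most $\Lambda$ doublings. Hence the initial $x$ is at most $7+\Lambda(8+5\Lambda)\le20\Lambda^2$. ∎

Let $Q_t,w_t$ refer to the state after $t$ full steps, and put $p_i(t)=\langle a_i,w_t\rangle$.

**Lemma 7 (The model loses probability).** Outside the events excluded in (a) and (c), we have $Q_k(0)\ge k/6$ and $|p_i(k)|\le h$ for all $i$.

*Proof.* We show by induction on $T$ that $|p_i(T)|\le h/4$ for every index inactive at time $T$. This holds at $T=0$, since $w_0=0$. Assume it holds at all times before $T$, and let $t<t'\le T$. An index activated between $t$ and $t'$ satisfies
$$
\mathbb Ee^{-\zeta_ip_i(t)}=\big(1-p_i(t)^2/h^2\big)^{-1}\le e^{0.1}.
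$$
Since $P$ only shrinks, the lower bound in (8) gives
$$
e^{-Q_{t'}(u)}\le\mathbb E\,e^{-Q_t(u+\sum\zeta_ia_i)}\le e^{-Q_t(0)-\langle w_t,u\rangle+0.1(t'-t)}, \tag{11}
$$
where the sum runs over those indices. On the other hand,
$$
Q_{t'}(u)\le Q_t(0)+1.1(t'-t)+\langle w_{t'},u\rangle+2\|u\|^2.
$$
Comparing the two bounds at $u=(w_t-w_{t'})/4$ yields $\|w_t-w_{t'}\|^2\le10(t'-t)$. By (4), the same bound holds for $p$. Lemma 6 now bounds the inactive coordinates of $p(T)$ by $20L^2\le h/4$, which completes the induction.

The calculation (11), applied to an activation alone, shows that it lowers $Q(0)$ by at most $0.1$. Hence $Q_k(0)\ge k(\log(4/3)-0.1)\ge k/6$.

For active $i$, shifting $\zeta_i$ by $\pm1$ changes its density by a factor of at least $e^{-h}$. So $Q_k(\pm a_i)\le Q_k(0)+h$, and (8) gives $|p_i(k)|\le h$. ∎

### D.3 Proof of Proposition 2

Admissibility was shown after (9). Use the notation of Lemma 2, and suppose for contradiction that $\Delta\le10\tau k$. Then $\Gamma\le40k$. In block coordinates, the new center is $u=\hat x/s$.

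*Step 1: moving to the new center is cheap.* Split $\hat x=\sum_it_ia_i$ according to whether $|t_i|\le1$. By (9) and Lemma 7,
$$
|\langle w_k,u\rangle|\le\frac{\|w_k\|\sqrt\Gamma+h\Gamma}s\le\frac{26k+40hk}s\le\frac{66k}L. \tag{12}
$$

*Step 2: the new center has room around it.* Let $\varrho_j>0$ be the slack at $u$ of the $j$th true cut, whose normal is $b_j$. Then $H_1=\sum_jb_jb_j^\top/(s\varrho_j)^2$. Define the symmetric convex set
$$
E=\{x:|\langle b_j,x\rangle|\le\varrho_j\text{ for all }j\le k\}.
$$
By (10), $u+E\subset P$.

Each $\zeta_i$ is a mixture of centered Gaussians with variance $2U_i/h^2$, where the $U_i$ are independent standard exponentials. With probability at least $1/2$, all these variances are at most $1$. Given such values, $NZ$ is a centered Gaussian with covariance at most $5NN^\top$, by (4) and (7). Thus (F4) gives
$$
\mathbb P(Z\in E)\ge\tfrac12\,\mathbb P(\sqrt5\,g_0\in E),\qquad g_0\sim\mathcal N(0,I_n).
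$$
Put $\Theta=10s^2L$ and let $g_1\sim\mathcal N(0,(I+\Theta H_1)^{-1})$. Comparing densities gives
$$
\mathbb P(\sqrt5\,g_0\in E)\ge\det(I+\Theta H_1)^{-1/2}\,\mathbb P(\sqrt5\,g_1\in E).
$$
The variance of $\sqrt5\langle b_j,g_1\rangle$ is at most $5s^2\varrho_j^2/\Theta=\varrho_j^2/(2L)$. So the last probability is at least $1-2ke^{-L}\ge1/2$. By Lemma 2,
$$
Q_k(u)\le\log4+8\Theta\Delta\le\log4+800k/L. \tag{13}
$$

*Step 3: comparison.* Lemma 7, (8), (12) and (13) give
$$
k/6\le Q_k(0)\le Q_k(u)+|\langle w_k,u\rangle|\le\log4+866k/L.
$$
This is false, because $k\ge L$ and $L$ is large. ∎

## E From blocks to section complexity

**Proof idea.** The potential $\Psi$ bounds the number of blocks. The log-determinant of the cloud's unnormalized covariance bounds the number of accepted trials.

*Proof of Proposition 3.* We first count steps up to the first failure of Proposition 1 or 2.

*Blocks.* The initial cube has $\Psi\ge-n$, and $\Psi\le nL$ always. A completed block adds $k$ inequalities and raises $V$ by more than $10\tau k$, so it raises $\Psi$ by more than $\tau k$. At most $2nL^{11}/k$ blocks are therefore completed. At most $3nL^{11}$ trials return a cut.

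*Accepted trials.* Work in the original coordinates. Let $D$ be the covariance of a vector that is standard Gaussian in block coordinates. Since $K$ is reduced, $D\preceq4ns^2I$. Before termination, the accepted weights $\omega$ sum to less than $20\sqrt n/\delta$, so
$$
I\preceq\Sigma+\alpha D\preceq e^LI.
$$
Each accepted trial raises $\log\det(\Sigma+\alpha D)$ by exactly $1$. The end of a block subtracts from $\Sigma+\alpha D$ a positive semidefinite matrix of rank at most $k$, and the result is still at least $I$. This lowers the log-determinant by at most $kL$. The subsequent change of $D$ has no effect, since $\alpha=0$. Hence at most $1+nL+2nL^{12}\le3nL^{12}$ trials accept.

A union bound over these steps shows that a failure occurs with probability $O(nL^{17})e^{-L}\le e^{-L/2}$. If none occurs, the algorithm terminates within the counts above.

*Correctness.* Initially $\varphi(Y)\le\|Y-x^*\|$, and the right side has mean at most $2\sqrt n$. So $\pi\le0.1$ by Markov's inequality. Accepted trials add at most $3nL^{12}/J\le0.1$ to $\pi$ in total. Appending a normal only decreases the covariance of the cloud, so by Lemma 1 it does not increase $\pi$. The end of a block leaves the cloud unchanged.

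At termination, the convex set $\{\varphi\le\delta\}$ thus has probability at least $0.8$ under a law that is symmetric about $\mu$. It contains some pair $\mu\pm u$, and hence it contains $\mu$.

*Cost.* The trials use $O(nL^{22})$ sections. Maintaining the model uses $O(L^5)$ sections per cut. By (3), the full gradients of a block cost $O(kn/d^2)$ sections, which totals $O(n^2L^{11}/d^2)$. ∎

*Proof of Theorem 1.* Define $F(x)=f(x)+\max\{\|x\|_C-1,0\}$. This function is convex and $(2/r)$-Lipschitz, and one query determines it on a linear subspace of dimension $d$. The point $\bar x=x/\max\{1,\|x\|_C\}$ lies in $C$. Since $\|\bar x\|\le1$, we have $\|x-\bar x\|\le\max\{\|x\|_C-1,0\}$, and so $f(\bar x)\le F(x)$. It suffices to find $x$ with $F(x)\le f^*+\varepsilon$. Set $\delta=r\varepsilon/6$.

*Case $d\ge4L^4$.* For a level $\lambda$, put $\varphi=\frac r2(F-\lambda)$. If $\lambda\ge f^*+\varepsilon/3$, the promise in (2) holds, and Proposition 3 yields a point with $F\le\lambda+\varepsilon/3$. For arbitrary $\lambda$, we abort the run if a step is undefined, if $\Psi$ exceeds $nL$, or if the query budget is exhausted. Any output is checked with one more query.

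Bisect the interval $[\lambda_-,\lambda_+]$, starting from $[f(0)-1,f(0)]$. Move $\lambda_+$ to the midpoint when the run at the midpoint succeeds, and move $\lambda_-$ there otherwise. We always hold a point with $F\le\lambda_++\varepsilon/3$. Except with probability $Le^{-L/2}\le1/3$, we also keep $\lambda_-\le f^*+\varepsilon/3$. After at most $L$ rounds, $\lambda_+-\lambda_-\le\varepsilon/3$, and the point we hold has $F\le f^*+\varepsilon$.

*Case $d<4L^4$.* We use [15, Theorem 1]. With $n^2\operatorname{polylog}(n/(r\varepsilon_1))$ membership and evaluation queries, it finds with constant probability a point $x$ within distance $\varepsilon_1$ of $C$ such that $f(x)\le f^*+\varepsilon_1(\max_Cf-f^*)$. For $\varepsilon_1=r\varepsilon/3$, this gives $F(x)\le f^*+2\varepsilon_1+\varepsilon_1/r\le f^*+\varepsilon$. We repeat it a constant number of times and keep the smallest value of $F$. Each query costs one section, and $n^2\le16L^8n^2/d^2$. ∎

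## F Lower bound for ellipsoids

**Proof idea.** An optimizer can detect, with very small error probability, that a positive semidefinite matrix is nearly singular. But as long as one direction in matrix space remains unmeasured, the matrices consistent with the answers extend to the singular boundary.

*Proof of Theorem 2.* Let $\mathcal S=\{A\succeq0:\operatorname{tr}A=1\}$. It has dimension $n(n+1)/2-1$ and Frobenius diameter less than $2$. For $A\in\mathcal S$, the ellipsoid
$$
C_A=\{x:x^\top(I+n^8A)x\le1\}
$$
satisfies Assumption 1 with $r=n^{-4}/2$.

Consider the following test. Run the algorithm $\lceil25\log n\rceil$ times, with independent uniformly random unit objectives. Check each output for feasibility with one more section. Accept if some feasible output has norm greater than $n^{-2}$.

If $\lambda_{\min}(A)\ge n^{-4}$, then $C_A\subset B(0,n^{-2})$, and the test rejects.

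If $\lambda_{\min}(A)\le n^{-8}$, with unit eigenvector $u$, then $\pm u/2\in C_A$. For large $n$, a random unit vector $g$ has $|\langle g,u\rangle|\ge2/n$ with probability at least $1/2$. A successful output then has norm at least $1/(2n)>n^{-2}$. Each run therefore triggers acceptance with probability at least $1/3$, and the test rejects with probability at most $n^{-10}$.

Now let $A$ be uniform on $\mathcal S$. The set $\{\lambda_{\min}\ge n^{-4}\}$ equals $n^{-4}I+(1-n^{-3})\mathcal S$, so it has probability at least $1/2$. Thus
$$
\mathbb P(\text{reject})\ge\tfrac12,\qquad\mathbb P\big(\text{reject and }\lambda_{\min}(A)\le n^{-8}\big)\le n^{-10}. \tag{14}
$$

A section lies in a linear subspace of dimension at most $d+1$, so it is determined by $\binom{d+2}2$ linear measurements of $A$. Suppose the test makes fewer than $\dim\mathcal S$ such measurements in total. Condition on its random choices and on all measured values. Each measurement is a fixed linear functional given the earlier ones. By induction, $A$ is then uniform on an affine slice of $\mathcal S$, which almost surely has positive dimension.

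Partition the slice into parallel chords. Each chord has length less than $2$ and ends at a singular matrix. Since $\lambda_{\min}$ is 1-Lipschitz, at least an $n^{-8}/2$ fraction of each chord has $\lambda_{\min}\le n^{-8}$. The outcome of the test is constant on the slice, so
$$
\mathbb P\big(\text{reject and }\lambda_{\min}(A)\le n^{-8}\big)\ge\tfrac12n^{-8}\,\mathbb P(\text{reject})\ge\tfrac14n^{-8}.
$$
This contradicts (14). Therefore $\lceil25\log n\rceil(T+1)\binom{d+2}2\ge n(n+1)/2-1$, which proves the theorem. ∎

Corollary 1 follows from Theorems 1 and 2, since $n\le n^2/d^2$ when $d\le\sqrt n$.
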